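# Optimal Identification Schemes for SVARMA Models with Independent and Non-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent non-Gaussian shocks identify a structural vector autoregressive moving average (SVARMA) model up to the order and signs of the shocks. An identification scheme fixes these labels, but it may fix them differently for the estimate than for the truth. We determine how rare this event can be made. With $n$ shocks, $T$ observations, a uniformly distributed rotation and isotropic estimation errors of scale $v/\sqrt T$, the smallest mislabelling probability is, to first order, $vn\sqrt{2\log n/(\pi T)}$. The constant is exact as $n\to\infty$. The usual pivoting scheme loses a factor $\sqrt n$, and the lexicographic scheme a factor of order $n^{3/2}/\sqrt{\log n}$. The lower bound rests on a new logarithmic Sobolev inequality for the rotation group. For densities bounded by $e^H$ with $1\ll H\ll n^2$, it halves the Bakry–Émery constant at the price of an error $o(H)$.

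**Keywords:** Structural VARMA models, normalization, label switching, logarithmic Sobolev inequality

**JEL classification:** C13, C32, C51

## 1 Introduction

Lanne, Meitz and Saikkonen (2017) and Gouriéroux, Monfort and Renne (2017) identify structural VAR models through independent non-Gaussian shocks, and Funovits (2019) does the same for SVARMA models. With standardized shocks, $2^nn!$ equivalent impact matrices remain. Funovits compares three schemes for selecting one of them. The first two order the columns by pivoting, following Ilmonen and Paindaveine (2011), and are undefined on a null set. The third, modelled on Chen and Bickel (2005), orders them lexicographically and is defined everywhere.

That comparison concerns where a scheme is defined. We ask instead how often it labels the estimate differently from the truth, and how small this probability can be over all schemes. For a true matrix drawn at random, the probability has order $T^{-1/2}$ and the resulting error has order one. Mislabelling therefore dominates the average squared error of the reported impact matrix, although it is invisible in the pointwise limit distribution.

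Waggoner and Zha (2003) and Hamilton, Waggoner and Zha (2007) show that a poor normalization distorts inference. See also Arias, Rubio-Ramírez and Waggoner (2026) on label restrictions, and Dym, Lawrence and Siegel (2024) on the impossibility of continuous normalizations. We are not aware of earlier work determining the optimal mislabelling probability.

Geometrically, we seek the fundamental domain of least boundary for the signed permutations acting on $O(n)$. For lattices acting on Euclidean space, the analogous problem was solved up to constant factors by Kindler, O'Donnell, Rao and Wigderson (2008), and under a symmetry constraint by Braverman and Minzer (2020). Our upper bound borrows their idea of correlated sampling, in the Poisson form analysed by Li and Anantharam (2021).

The main work is the matching lower bound. It uses the Gaussian multi-bubble theorem of Milman and Neeman (2022) and a logarithmic Sobolev inequality on $SO(n)$. The standard inequality comes from the Bakry–Émery curvature criterion (Bakry, Gentil and Ledoux, 2014). Its constant is twice the one suggested by the spectral gap, and it would lose a factor $\sqrt2$ in our problem. The hypercontractive estimates of Ellis, Kindler, Lifshitz and Minzer (2024) do not track this constant. Theorem 2 removes the factor two.

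Section 2 defines the mislabelling rate. Section 3 finds its optimal value and its value for the existing schemes. Section 4 treats estimators, and Section 5 gives an illustration. Two proofs are deferred to the Appendix.

A prime denotes transposition, $\iota_i$ is the $i$-th unit vector, and $c$ is an absolute constant that may change between occurrences. The space $\mathfrak{so}(n)$ of skew-symmetric matrices has dimension $d=n(n-1)/2$ and norm $|W|^2=\sum_{i<j}W_{ij}^2$. This norm defines the metric, the Laplacian $\Delta$ and the heat semigroup $P_t=e^{t\Delta}$ on $O(n)$ and $SO(n)$. The Ricci curvature is $(n-2)/2$. Haar probability measure on either group is $\mu$, and areas of hypersurfaces are taken relative to total volume one. We write $X_Wf(Q)=\frac{d}{d\tau}f(Qe^{\tau W})|_{\tau=0}$.

## 2 Model

Consider a stable and invertible system
$$a(z)y_t=b(z)C\varepsilon_t$$
satisfying the identifying assumptions of Funovits (2019). The shocks have unit variances, so $C$ equals $B\Sigma$ in that paper's notation. The law of $(y_t)$ determines $C$ up to right multiplication by the group $G$ of signed permutation matrices.

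A *scheme* is a measurable $G$-valued map $s$, defined almost everywhere, with $s(Cg)=g's(C)$. The reported matrix is $Cs(C)$. An estimate $\hat C$ close to $C$ is *mislabelled* if $s(\hat C)\ne s(C)$. The existing schemes first scale the columns to length one and then proceed as follows.

* **Scheme A**, written $s_A$. For $k=1,\dots,n$, put in position $k$ the remaining column whose $k$-th entry is largest in absolute value. Then make the diagonal positive. The second scheme of Funovits assigns the same labels.
* **The lexicographic scheme**, written $s_{\rm lex}$. Make the entry of largest absolute value in each column positive. Then sort the columns lexicographically.

If the innovation covariance $CC'$ is known, a change of coordinates makes $C$ orthogonal. We study this case until Section 4. Let $Q\sim\mu$ on $O(n)$, and let $W$ be an independent standard Gaussian element of $\mathfrak{so}(n)$. The *mislabelling rate* of a scheme on $O(n)$ is
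$$\rho(s)=\lim_{\tau\downarrow0}\tau^{-1}\,\mathbb P\big(s(Qe^{\tau W})\ne s(Q)\big).$$
For a finite partition, $\operatorname{Per}$ denotes half the sum of the perimeters of its cells, possibly infinite. The cells of $s$ are $F_g=\{s=g\}$, each of measure $1/|G|$.

**Lemma 1.** *The limit exists, and $\rho(s)=\sqrt{2/\pi}\,\operatorname{Per}(s)$.*

*Proof.* Let $N(W)$ be half the sum of the total variations of the distributions $X_W1_{F_g}$. For fixed $W$, the quantity $\tau^{-1}\mu\{s(Qe^{\tau W})\neq s(Q)\}$ is half the sum of the $L^1$ norms of the corresponding difference quotients. It is at most $N(W)$ and converges to $N(W)$, so $\rho(s)=\mathbb EN(W)$.

If $\operatorname{Per}(s)<\infty$, then $N(W)$ is the integral of $|\langle W,\nu\rangle|$ over the interfaces, with $\nu$ their unit normal. Otherwise $N$ is infinite outside a proper subspace. ∎

## 3 Optimal Labelling of the Shocks

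Our main result is

**Theorem 1.** *As $n\to\infty$,*
$$\rho_n^*:=\inf_s\rho(s)=(1+o(1))\,n\sqrt{\frac{2\log n}{\pi}}.$$

Sections 3.1 and 3.2 prove the lower bound, and Section 3.3 the upper bound.

### 3.1 An Entropy Inequality for Rotations

For a density $f$ with respect to $\mu$, put $\operatorname{Ent}f=\int f\log f\,d\mu$ and $I(f)=\int f|\nabla\log f|^2d\mu$. The curvature criterion gives $\operatorname{Ent}f\le I(f)/(n-2)$.

**Theorem 2.** *Let $H>0$. Every smooth positive density $f\le e^H$ on $SO(n)$ satisfies*
$$\operatorname{Ent}f\le\frac{I(f)}{2n}+cH\Big(\frac1H+\frac H{n^2}\Big)^{1/5}.$$

We reveal a rotation one column at a time, in a random basis. A planar rotation moves two columns, so a direct argument counts its Fisher information twice, as in Carlen, Lieb and Loss (2004). At most steps, however, the next two columns are nearly independent given the revealed ones. This is the pinning principle of Montanari (2008) and Raghavendra and Tan (2012). We show that it makes their scores nearly orthogonal, which removes the double counting.

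We use two published inequalities.

* A density $K$ on the sphere $S^{m-1}$ satisfies $\operatorname{Ent}K\le I(K)/(2(m-1))$ (Mueller and Weissler, 1982).
* On a compact manifold with nonnegative Ricci curvature, $0<f\le e^H$ implies $t|\nabla\log P_tf|^2\le H-\log P_tf$ (Hamilton, 1993).

*Proof.* Put $\epsilon=(1/H+H/n^2)^{1/5}\ge n^{-1/5}$ and $\lambda=H/n$. Since $\operatorname{Ent}f\le H$, we may assume that $n$ is large, $\epsilon\le1/2$ and $I(f)\le2nH$. In particular $H\ge1$.

**Step 1: smoothing.** Write $\Gamma_2(u)=\|\operatorname{Hess}u\|^2+\operatorname{Ric}(\nabla u,\nabla u)$, with the Hilbert–Schmidt norm. Along $f_t=P_tf$,
$$\frac d{dt}\operatorname{Ent}f_t=-I(f_t),\qquad \frac d{dt}I(f_t)=-2\int f_t\,\Gamma_2(\log f_t)\,d\mu .$$
Choose $t\in[\epsilon/n,2\epsilon/n]$ at which the last integral is at most $n^2H/\epsilon$. Passing to $f_t$ does not increase $I$ and lowers the entropy by at most $4\epsilon H$. So it suffices to treat $f_t$, which we now call $f$.

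Let $Q\sim f\mu$ and $u=\log f$. The choice of $t$ and Hamilton's inequality give
$$\mathbb E\,\Gamma_2(u)\le n^2H/\epsilon,\qquad \mathbb E|\nabla u|^4\le cn^2H^2/\epsilon^2 .\tag{1}$$
The integrated Bochner formula for $\Delta+\nabla u\cdot\nabla$ reads
$$\mathbb E(\Delta u+|\nabla u|^2)^2=\mathbb E\big[\Gamma_2(u)-\operatorname{Hess}u(\nabla u,\nabla u)\big].$$
Hence $\mathbb E(\Delta u)^2\le c\,\mathbb E[\Gamma_2(u)+|\nabla u|^4]$.

Let $(e,\tilde e)$ be a uniform orthonormal pair independent of $Q$, and put
$$W=\tilde ee'-e\tilde e',\qquad \xi=X_Wf/f,\qquad \eta=X_W^2f/f=\operatorname{Hess}u(W,W)+\xi^2 .$$
The unit vector $W$ is isotropic, so
$$J:=\mathbb E\xi^2=I(f)/d\le8\lambda .$$
Taking fourth moments on the sphere, first in $\tilde e$ and then in $e$, gives $\mathbb E\xi^4\le cn^{-4}\mathbb E|\nabla u|^4$.

For a symmetric operator $B$ on $\mathfrak{so}(n)$, regard $\langle W,BW\rangle$ as a function of a Haar frame containing $e$ and $\tilde e$. Its mean is $\operatorname{tr}B/d$, and its gradient is at most $4|BW|$. Since $\mathbb E|BW|^2=\|B\|^2/d$, the Poincaré inequality on $SO(n)$ bounds its variance by $c\|B\|^2/n^3$. Taking $B=\operatorname{Hess}u$ and using (1), we obtain
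$$\mathbb E\xi^4+\mathbb E\eta^2\le c\lambda(1+\lambda)/\epsilon^2 .\tag{2}$$

**Step 2: revealing columns.** Let $(e_1,\dots,e_n)$ be a uniform orthonormal basis independent of $Q$. Put $x_i=Qe_i$ and $\mathcal F_k=\sigma(e_i,x_i:i\le k)$. Fix $0\le k\le n-2$, let $m=n-k$, and write
$$(e,x)=(e_{k+1},x_{k+1}),\qquad(\tilde e,\tilde x)=(e_{k+2},x_{k+2}).$$
Define $\xi$ and $\eta$ using this pair $(e,\tilde e)$.

Given $\mathcal F_k$, these vectors lie on unit spheres of $m$-dimensional spaces. All densities below are conditional on $\mathcal F_k$ and refer to uniform measures on unit vectors or on orthonormal pairs. Let $K=K(e,x)$ be the density of $x$ given $e$. Put $\tilde K=K(\tilde e,\tilde x)$ and $h_k=\mathbb E\log K\ge0$. The chain rule for entropy gives
$$\operatorname{Ent}f=\sum_{k=0}^{n-2}h_k .$$

Let $D$ differentiate along the rotation
$$(x,\tilde x)\mapsto(x\cos\tau+\tilde x\sin\tau,\ \tilde x\cos\tau-x\sin\tau),$$
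with $e$ and $\tilde e$ fixed. This rotation is induced by $Q\mapsto Qe^{\tau W}$. It fixes the revealed vectors and preserves the reference measures. For a smooth function $\phi$ of all the vectors involved, integration by parts gives
$$\mathbb E[\xi\phi]=-\mathbb E[D\phi],\qquad\mathbb E[\eta\phi]=\mathbb E[D^2\phi].$$
The triples $(e,x,\tilde x)$ and $(\tilde e,x,\tilde x)$ have densities $K$ and $\tilde K$. Therefore
$$\xi_1:=D\log K=\mathbb E[\xi\mid\mathcal F_k,e,x,\tilde x],\qquad \xi_2:=D\log\tilde K=\mathbb E[\xi\mid\mathcal F_k,\tilde e,x,\tilde x],$$
and $D^2K/K$ is a conditional expectation of $\eta$.

Given $\mathcal F_k$, $e$ and $x$, the vector $\tilde x$ is a uniform unit tangent vector at $x$. Thus $\mathbb E\xi_1^2=\mathbb E|\nabla_x\log K|^2/(m-1)$, and the inequality on the sphere gives $h_k\le\frac12\mathbb E\xi_1^2$. By symmetry $\mathbb E\xi_2^2=\mathbb E\xi_1^2\le J$, so
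$$0\le\mathbb E(\xi-\xi_1-\xi_2)^2=J-2\mathbb E\xi_1^2+2\mathbb E[\xi_1\xi_2].$$
Consequently
$$h_k\le J/2\qquad\text{and}\qquad h_k\le J/4+\tfrac12\mathbb E[\xi_1\xi_2].\tag{3}$$

**Step 3: near independence.** Suppose $m\ge\epsilon n$. Let $F$ be the density of $(e,\tilde e,x,\tilde x)$, and put $r_k=\log(F/(K\tilde K))$. The chain rule gives $\mathbb E\log F=h_k+h_{k+1}$, so
$$\mathbb Er_k=h_{k+1}-h_k .\tag{4}$$
The product $K\tilde K$ need not integrate to one, because the pairs are orthogonal. We next bound its integral.

Let $\mathcal R$ average a function on $S^{m-1}$ over equators. Each rotation $Q$ maps $e^\perp$ onto $(Qe)^\perp$, so the average of $K(\tilde e,\cdot)$ over $\tilde e\perp e$ is $\mathcal RK(e,\cdot)$. Thus
$$\mathbb E\exp(-r_k)=\mathbb E\langle K(e,\cdot),\mathcal R^2K(e,\cdot)\rangle .$$
Two equator steps lead from $x$ to a point $y$ for which $x'y$ is distributed as one coordinate on $S^{m-2}$. Hence $\mathcal R^2$ has kernel proportional to $\sqrt{1+\chi}$, where $\chi=(x'y)^2/(1-(x'y)^2)$. The kernel integrates to one, so it is at most $\sqrt{1+\chi}\le1+\chi/2$.

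For fixed $y$, the function $w=\frac12\log(1+\chi)$ satisfies
$$|\nabla w|^2=\chi,\qquad \Delta w=1-(m-3)\chi .$$
Its singularities at $\pm y$ produce no boundary terms for $m\ge4$. Integration by parts and Young's inequality give
$$\int K\chi\le\frac2{m-3}+\frac{\int K|\nabla_x\log K|^2}{(m-3)^2}.$$
It follows that $\mathbb E\exp(-r_k)\le1+c(1+J)/m$.

Now use $\tanh^2r\le c(\exp(-r)-1+r)$. The terms (4) telescope to at most $J/2$, so
$$\sum_{k:\,m\ge\epsilon n}\mathbb E\tanh^2r_k\le c(1+\lambda)/\epsilon .\tag{5}$$

**Step 4: near orthogonality.** The score $\xi_{12}=D\log F$ is the conditional expectation of $\xi$ given $\mathcal F_{k+2}$. Since $Dr_k=\xi_{12}-\xi_1-\xi_2$, we have $\mathbb E[\xi_1\xi_2]=-\mathbb E[\xi_1Dr_k]$. Write $Dr_k=D\tanh r_k+\tanh^2r_k\,Dr_k$ and integrate the first term by parts:
$$\mathbb E[\xi_1\xi_2]=\mathbb E\big[(D\xi_1+\xi_1\xi_{12})\tanh r_k\big]-\mathbb E\big[\xi_1\tanh^2r_k\,Dr_k\big].$$
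Here $D\xi_1=D^2K/K-\xi_1^2$. Conditional expectations contract $L^2$ and $L^4$, so Hölder's inequality gives
$$|\mathbb E[\xi_1\xi_2]|\le\big(\|\eta\|_2+5\|\xi\|_4^2\big)\,\|\tanh r_k\|_2 .$$
By (2), (5) and the Cauchy–Schwarz inequality, these terms sum to at most
$$c\,\epsilon^{-3/2}\sqrt{n\lambda}\,(1+\lambda)=c\,\epsilon^{-3/2}H\Big(\frac1{\sqrt H}+\frac{\sqrt H}n\Big)\le c\,\epsilon H .$$
Finally, sum the second bound of (3) over $m\ge\epsilon n$ and the first over the remaining steps. Since $(n-1)J/4=I(f)/(2n)$ and $\epsilon nJ\le8\epsilon H$, the theorem follows. ∎

### 3.2 A Lower Bound for Every Scheme

Milman and Neeman (2022) prove that, among partitions of Gaussian space $\mathbb R^k$ into at most $k+1$ cells with prescribed masses $p=(p_g)$, the perimeter is minimized by the Voronoi cells of equidistant points. The minimum $\mathcal I(p)$ is symmetric, concave and continuous on the simplex. It depends neither on $k$ nor on cells of mass zero.

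Let $m_N\sim\sqrt{2\log N}$ be the expected maximum of $N$ independent standard normal variables. Gaussian integration by parts shows that $\mathcal I=m_N/\sqrt2$ for $N$ equal masses.

**Lemma 2.** *For $\alpha>1$ and every integer $N\ge1$,*
$$\mathcal I(p)\ge\frac{m_N}{\sqrt2}\Big(1-2(2N)^{\alpha-1}\sum_gp_g^\alpha\Big).$$

*Proof.* The cells heavier than $1/(2N)$ have total mass $\beta\le(2N)^{\alpha-1}\sum p_g^\alpha$. We may assume $\beta\le1/2$. After renormalization, the other cells have masses at most $1/N$. Their mass vector is therefore a mixture of uniform distributions on $N$ points. Concavity gives $\mathcal I(p)\ge(1-\beta)m_N/\sqrt2$. ∎

**Theorem 3.** *Let $H\to\infty$ and $H=o(n^2)$. Every partition of $SO(n)$ into at most $2e^H$ cells of measure at most $e^{-H}$ satisfies*
$$\operatorname{Per}\ge(1-o(1))\sqrt{nH}.$$

*Proof.* Fix $\alpha>1$. For the cells $F_g$, put
$$p_g=P_t1_{F_g},\qquad A_g=\int p_g^\alpha\,d\mu\le e^{-H},\qquad A(t)=\sum_gA_g\le1 .$$
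Since $p^{\alpha-1}\log(1/p)$ is bounded on $(0,1]$, the density $f_g=p_g^\alpha/A_g$ has entropy at least $H-c_\alpha\mu(F_g)/A_g$.

The cells with $A_g<e^{-2H}$ contribute at most $2e^{-H}$ to $A$. For the others, $f_g\le e^{2H}$ and Theorem 2 applies. Uniformly in $t>0$,
$$-\frac{dA}{dt}=\frac{\alpha-1}\alpha\sum_gA_gI(f_g)\ge\frac{\alpha-1}\alpha\,2nH\,\big(A-o(1)\big).$$
For fixed $L$ and $t=L/(nH)$, this yields
$$A(t)\le e^{-2L(\alpha-1)/\alpha}+o(1).\tag{6}$$

Let $U=\prod_{j=1}^k\exp(\sqrt{2t/k}\,W_j)$, with independent standard Gaussian $W_j\in\mathfrak{so}(n)$. The exponential map is 1-Lipschitz, so $(W_1,\dots,W_k)\mapsto QU$ is $\sqrt{2t}$-Lipschitz. Pull the partition back to $\mathbb R^{kd}$ by this map.

The Gaussian perimeter of the pulled-back partition, averaged over $Q\sim\mu$, is at most $\sqrt{2t}\operatorname{Per}$. Indeed, the corresponding inequality for integrals of $|\nabla\phi|$, with $\phi$ smooth, follows from the chain rule and invariance of $\mu$. It extends to indicators by smooth approximation and lower semicontinuity of perimeter.

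As $k\to\infty$, the Gaussian masses of the cells converge in $L^2(\mu)$ to $p_g(Q)$, as one checks in each irreducible representation. Lemma 2 therefore gives
$$\sqrt{2t}\,\operatorname{Per}\ge\frac{m_N}{\sqrt2}\big(1-2(2N)^{\alpha-1}A(t)\big).$$
Take $N=\lfloor\frac12e^{2L/\alpha^2}\rfloor$. By (6),
$$\liminf_n\frac{\operatorname{Per}}{\sqrt{nH}}\ge\frac{m_N}{2\sqrt L}\Big(1-2e^{-2L(\alpha-1)^2/\alpha^2}\Big).$$
The right side tends to $1/\alpha$ as $L\to\infty$. Let $\alpha\downarrow1$. ∎

Apply Theorem 3 to each component of $O(n)$, with $H=\log(|G|/2)\sim n\log n$. Together with Lemma 1, this proves the lower bound in Theorem 1.

### 3.3 A Scheme Attaining the Bound

Put $\theta=\sqrt{2\log n}$. For $x\in\mathbb R^n$, define
$$w_i(x)=\Big(\min\big\{1,\ x_i-\max_{j\ne i}|x_j|,\ \theta+3-x_i\big\}\Big)_+,\qquad \psi_i(x)=z_n^{-1}e^{\theta x_i-\theta^2/2}w_i(x)^2 .$$
The constant $z_n$ makes $\psi_i$ a density relative to the standard Gaussian law. It is the mean of $w_i^2$ under $\mathcal N(\theta\iota_i,I_n)$. Since $w_i=1$ when $\theta+1\le x_i\le\theta+2$ and all other $|x_j|\le\theta$, the sequence $z_n$ is bounded away from zero.

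Let $\gamma$ be the standard Gaussian law on $n\times n$ matrices, and let $\Psi(R)=\prod_i\psi_i(R\iota_i)$. If $\Psi(R)>0$, each diagonal entry of $R$ is positive and strictly largest in absolute value in its column. Thus $\Psi(g'R)>0$ for at most one $g\in G$.

Before seeing the data, draw independent matrices $R_1,R_2,\dots\sim\gamma$ and the arrival times $t_1<t_2<\cdots$ of an independent unit-rate Poisson process. Define
$$s^*(Q)=g,\qquad\text{where }(k,g)\text{ maximizes }\Psi(g'Q'R_k)/t_k .$$
For each $Q$, the maximizer exists and is unique almost surely. By Fubini's theorem, almost every draw defines a scheme.

**Theorem 4.** *There are a seminorm $\Phi$ on $\mathfrak{so}(n)$ and a number $\ell_n\le\sqrt{2\log n}+c$ such that, for all $Q$ and $W$,*
$$\mathbb P\big(s^*(Qe^W)\ne s^*(Q)\big)\le\Phi(W)\le\ell_n|W| .$$
*For every centred Gaussian $W$, we have $\mathbb E\Phi(W)\le\ell_n\sqrt{2\mathbb E|W|^2/\pi}$.*

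*Proof.* For $R\sim\Psi\gamma$, define $Y\in\mathfrak{so}(n)$ by
$$\langle Y,W\rangle=\frac d{d\tau}\log\Psi(e^{-\tau W}R)\Big|_{\tau=0}.$$
It is a sum of $n$ independent centred terms, one for each column. The term of column $x=R\iota_i$ has norm at most $|x|(\theta+2\sqrt2/w_i)$. The lower bound on $z_n$ gives $\mathbb E|x|^2\le n+c\sqrt n$ and $\mathbb E[|x|^2/w_i^2]\le cn$. Hence $\mathbb E|Y|^2\le n^2(\theta+c)^2$.

The law of $Y$ is invariant under conjugation by $G$. Its covariance is therefore a multiple of the identity, say $2\ell_n^2$ times it, and $\ell_n\le\theta+c$. With an independent copy $\tilde Y$, put
$$\Phi(W)=\tfrac12\mathbb E|\langle Y-\tilde Y,W\rangle| .$$
Both bounds on $\Phi$ follow from the Cauchy–Schwarz inequality, the second after integrating over $W$ first.

For the probability bound, put $\Lambda_\tau(R)=|G|^{-1}\sum_g\Psi(g'e^{-\tau W}R)$. At $Q=e^{\tau W}$, the winning index maximizes $\Lambda_\tau(R_k)/t_k$. At $\tau=0$, the winning matrix $R$ has law $\Lambda_0\gamma$, and $y=t_k/\Lambda_0(R)$ is an independent standard exponential variable. Given both, the number of points beating it at $\tau$ is Poisson with mean $yM$, where
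$$M=\int\Big(\Lambda_\tau(\tilde R)\frac{\Lambda_0(R)}{\Lambda_\tau(R)}-\Lambda_0(\tilde R)\Big)_+d\gamma(\tilde R).$$
Given $R$, it thus loses with probability $M/(1+M)$, and $1+M\ge\Lambda_0(R)/\Lambda_\tau(R)$. The winning index therefore changes with probability at most
$$\iint\big(\Lambda_0(R)\Lambda_\tau(\tilde R)-\Lambda_\tau(R)\Lambda_0(\tilde R)\big)_+\,d\gamma\,d\gamma=\tau\Phi(W)+o(\tau).$$
This bound also covers the case $\Lambda_\tau(R)=0$. The expansion holds because $\Psi$ is bounded and Lipschitz.

If the index stays and the label $g$ changes, then $\Psi(g'e^{-\tau W}R)=0$. Since $\sqrt\Psi$ is Lipschitz, this has probability at most
$$\int\big(\sqrt{\Psi(R)}-\sqrt{\Psi(e^{-\tau W}R)}\big)^2d\gamma=O(\tau^2).$$
The same bounds hold at every $Q$, by left invariance of $\gamma$. Divide the path from $Q$ to $Qe^W$ into $1/\tau$ steps, add the bounds, and let $\tau\to0$. ∎

Fatou's lemma gives $\mathbb E\rho(s^*)\le\ell_n\sqrt{n(n-1)/\pi}$. Some fixed draw satisfies this bound, which completes the proof of Theorem 1. The coefficient $1/(2n)$ in Theorem 2 is consequently asymptotically sharp: a smaller one would raise the lower bound above this upper bound.

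### 3.4 The Schemes in Use

Appendix A proves

**Theorem 5.** *As $n\to\infty$,*
$$\rho(s_A)\sim n^{3/2}\sqrt{\frac{2\log n}\pi}\sim\sqrt n\,\rho_n^*,\qquad \rho(s_{\rm lex})\sim\frac{n^{5/2}}{2\pi}.$$

For large $n$, the scheme that is defined everywhere is thus by far the less reliable of the two.

## 4 Parameter Estimation

We now let $CC'$ be unknown and allow estimation errors that are only asymptotically Gaussian. Schemes are defined on invertible matrices.

**Assumption 1.** *A consistent representative of the estimator has the form $\hat C_T=CU_T$, where the law of $U_T$ does not depend on $C$. Moreover,*
$$Z_T=\sqrt T(U_T-I_n)\xrightarrow{d}Z=vW+S,$$
*where $v>0$, $W$ is standard Gaussian in $\mathfrak{so}(n)$, and $S$ is an independent centred Gaussian symmetric matrix.*

For maximum likelihood, the first part follows from equivariance when $y_t=Cx_t$ for a fixed SVARMA process $x_t$ with impact matrix $I_n$. The second part holds if the estimator has the usual inverse-information limit and the shock densities $f_i$ share the location information $\kappa=\mathbb E\varphi_i^2>1$, where $\varphi_i$ is the derivative of $\log f_i$.

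Indeed, in the parametrization $C(I_n+Z)$ the score of an off-diagonal entry $Z_{ij}$ is $-\varphi_i(\varepsilon_{i,t})\varepsilon_{j,t}$. It has variance $\kappa$ and covariance one with the score of $Z_{ji}$. It is uncorrelated with all other scores, by independence and centring. Inverting the $2\times2$ blocks gives
$$v^2=\frac1{2(\kappa-1)} .$$

For $0<\delta<1$, let $\pi_\delta$ be Haar measure of $GL_n$, normalized on the set $\mathcal U_\delta$ of matrices with singular values in $(1-\delta,1+\delta)$. Write $P_{T,\delta}(s)=\mathbb P(s(\hat C_T)\ne s(C))$ for $C\sim\pi_\delta$. Extend $s^*$ by applying it to the orthogonal polar factor of its argument. Appendix B proves

**Theorem 6.** *Under Assumption 1, the following hold.*

1. *For every scheme $s$ and every $\delta$, $\ \liminf_T\sqrt T\,P_{T,\delta}(s)\ge v\rho_n^*$.*
2. *For $s\in\{s_A,s_{\rm lex}\}$, $\ \liminf_{\delta\downarrow0}\liminf_T\sqrt T\,P_{T,\delta}(s)\ge v\rho(s)$.*
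3. *If $(Z_T)$ is uniformly integrable, then, with the draw of $s^*$ included in the probability,*
$$\limsup_T\sqrt T\,P_{T,\delta}(s^*)\le\frac{\ell_n}{\sqrt\pi}\sqrt{v^2n(n-1)+\delta^2\,\mathbb E\|S\|_F^2}.$$
*This bound also holds at each fixed $C\in\mathcal U_\delta$, and with $\delta=1$ at every invertible $C$.*

Uniform integrability is an additional assumption, since it does not follow from asymptotic normality. When it holds, the optimal mislabelling probability for maximum likelihood is
$$(1+o(1))\,n\sqrt{\frac{\log n}{\pi(\kappa-1)T}},$$
with limits taken in the order $T\to\infty$, $\delta\downarrow0$, $n\to\infty$.

## 5 Illustration

The last column below gives the order of $T$ beyond which the first-order term $v\rho/\sqrt T$ is small.

| Scheme | Leading term of $\rho$ | Sample size |
|---|---|---|
| Optimal | $n\sqrt{2\log n/\pi}$ | $n^2\log n$ |
| Scheme A | $n^{3/2}\sqrt{2\log n/\pi}$ | $n^3\log n$ |
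| Lexicographic | $n^{5/2}/(2\pi)$ | $n^5$ |

The effect is visible in small systems too. The application in Funovits (2019) has $n=3$ and $T=259$, and uses Laplace densities, for which $\kappa=2$. In the notation of Appendix A, $D_1=\int_{S^2}\max_j|u_j|\approx0.831$ and $D_2\ge\sqrt2/\pi$, so $\rho(s_A)\ge1.44$. With $v^2=1/2$, the first-order term exceeds six percent. This is an average over rotations, and does not describe the particular matrix estimated there.

## 6 Conclusion

We found the optimal mislabelling rate with its leading constant, and the exact asymptotic losses of the pivoting and lexicographic schemes. The lower bound covers every rule that depends only on the impact matrix. It does not cover labels based on known differences between the shocks' densities or dynamics. The optimal scheme is a benchmark: we claim neither that it is fast to evaluate nor that it improves on scheme A for small $n$.

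## Appendix A: Proof of Theorem 5

Both schemes have semialgebraic cells, so their perimeter is the total area of the walls across which the label changes.

**Scheme A.** Consider step $k<n$ and put $m=n-k+1$. Condition on the first $k-1$ rows, which determine the $m$ remaining columns. Row $k$ is a uniform unit vector $u$ in the $m$-dimensional orthogonal complement of those rows. Let $p_j$ be the projection of $\iota_j$ on this complement, so that $Q_{kj}=u'p_j$. Put $M(u)=\max_j|u'p_j|$, the maximum being over the remaining columns.

The choice at step $k$ changes across the faces $\{u'p_i=\pm u'p_j,\ |u'p_i|=M(u)\}$. On its zero set in $O(n)$, the function $Q_{ki}\mp Q_{kj}$ has gradient of length $\sqrt2$. By the coarea formula, the walls of step $k$ have area $\sqrt2\,\mathbb ED_k$, where
$$D_k=\sum_{\rm faces}\frac{\operatorname{area}(\text{face})}{|p_i\mp p_j|}.$$
Between faces, $\Delta M=-(m-1)M$. Across a face, the normal derivative of $M$ jumps by $|p_i\mp p_j|$. The distributional Laplacian integrates to zero, so
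$$\sum_{\rm faces}|p_i\mp p_j|\operatorname{area}(\text{face})=(m-1)\int_{S^{m-1}}M .\tag{7}$$

For fixed indices and $m<n$, both $|p_j|^2$ and $|p_i\mp p_j|^2/2$ have the $\mathrm{Beta}(m/2,(n-m)/2)$ law. Suppose $m\ge\log^2n$. Outside an event of probability $O(n^{-10})$, all these variables equal $(1+o(1))m/n$, uniformly in $m$. The Sudakov–Fernique comparison then gives $\int M\sim\sqrt{2\log m/n}$, and (7) gives
$$D_k\sim\sqrt{\tfrac12n\log m}.$$

For the other cases, let $\varrho$ be the minimum of $|p_i\mp p_j|$ over all pairs and signs. There are at most $m^2$ faces, each of area at most $c\sqrt m$, so $D_k\le cm^{5/2}/\varrho$. A union bound gives
$$\mathbb P(\varrho\le r)\le cn^2(r\sqrt n)^{\min(m,3)} .$$
Thus $\mathbb E\varrho^{-2}\le cn^{7/3}$ for $m\ge3$, and $\mathbb E\varrho^{-1}\le cn^{3/2}$ for $m=2$.

By the Cauchy–Schwarz inequality, the exceptional events contribute $o(1)$ in total. The steps with $2\le m<\log^2n$ contribute $O(n^{3/2})$. The last sign choice adds walls within the $n$ hypersurfaces $\{Q_{nj}=0\}$, whose total area is $O(n^{3/2})$. Summing over $k$ gives $\operatorname{Per}(s_A)\sim n^{3/2}\sqrt{\log n}$, and Lemma 1 yields the claim.

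**The lexicographic scheme.** Let $\sigma_j$ be the sign of the entry of largest absolute value in column $j$. It can change only where the position of that entry changes. By transposition and the case $k=1$ above, these walls have total area $O(n^{3/2}\sqrt{\log n})$.

The remaining walls are $\{\sigma_iQ_{1i}=\sigma_jQ_{1j}\}$. By symmetry their total area is
$$n(n-1)\,\omega_n\operatorname{area}\{Q_{11}=Q_{12}\},$$
where $\omega_n$ is the fraction of this hypersurface on which $\sigma_1=\sigma_2$. The area of the hypersurface is the density at zero of $(Q_{11}-Q_{12})/\sqrt2$, which is asymptotic to $\sqrt{n/(2\pi)}$.

Under normalized area on the hypersurface, $Q_{11}=Q_{12}=O_P(n^{-1/2})$. The remaining parts of the two columns form a uniformly rotated pair, with lengths tending to one and inner product $O_P(1/n)$. With probability tending to one, each has an entry exceeding $\sqrt{\log n/n}$ in absolute value. In the row where the first column attains its maximum, the second is $O_P(n^{-1/2})$.

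The two maxima thus lie in different rows, neither being row one, with probability tending to one. On this event, changing the sign of the row containing the first maximum preserves area and reverses $\sigma_1\sigma_2$. Hence $\omega_n\to1/2$, and Lemma 1 gives $\rho(s_{\rm lex})\sim n^{5/2}/(2\pi)$. ∎

## Appendix B: Proof of Theorem 6

**Parts 1 and 2.** For an arbitrary matrix $Z$, define
$$N(Z)=\frac12\sum_g\sup\Big\{\int_{\{s=g\}}X_Z\phi\,d\pi_\delta:\ \phi\in C_c^1(\mathcal U_\delta),\ |\phi|\le1\Big\}.$$
Each supremum is over linear functions of $Z$, so $N$ is convex. For a cell $F$ and $U$ near the identity, right invariance of Haar measure gives
$$\int\phi(C)\big(1_F(C)-1_F(CU)\big)\,d\pi_\delta=\int_F\big(\phi(C)-\phi(CU^{-1})\big)\,d\pi_\delta .$$
If $\sqrt T(U_T-I_n)\to Z$ deterministically, it follows that
$$\liminf_T\sqrt T\,\pi_\delta\{s(CU_T)\ne s(C)\}\ge N(Z).$$
Skorokhod's representation, Fatou's lemma and Jensen's inequality now give
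$$\liminf_T\sqrt T\,P_{T,\delta}(s)\ge\mathbb EN(vW+S)\ge v\,\mathbb EN(W).$$

Under $\pi_\delta$, write $C=LQ$ with $L=(CC')^{1/2}$ and an independent $Q\sim\mu$. For almost every $L$, the map $s_L(Q)=s(LQ)$ is a scheme on $O(n)$. Right rotations preserve $\mathcal U_\delta$, so
$$\pi_\delta\{s(Ce^{\tau W})\ne s(C)\}\le\tau N(W).$$
Fatou's lemma yields $\mathbb EN(W)\ge\mathbb E\rho(s_L)\ge\rho_n^*$, which proves part 1.

For the two existing schemes, $s_L$ converges almost everywhere to $s_{I_n}$ as $L\to I_n$. Lower semicontinuity of perimeter proves part 2.

**Part 3.** Write $C=QP$, where $P$ is positive definite with eigenvalues $p_i$. For $U_T$ near the identity, the polar factor of $CU_T$ is $Qe^{\Omega_T}$, with $|\Omega_T|=O(\|U_T-I_n\|)$. Differentiating the polar decomposition gives $\sqrt T\,\Omega_T\xrightarrow{d}\Omega$, where
$$\Omega P+P\Omega=PZ-Z'P .$$
In an eigenbasis of $P$,
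$$\Omega_{ij}=vW_{ij}+\frac{p_i-p_j}{p_i+p_j}S_{ij}.$$
The ratio is at most $\delta$ in absolute value on $\mathcal U_\delta$, and at most one everywhere. Hence
$$2\mathbb E|\Omega|^2\le v^2n(n-1)+\delta^2\,\mathbb E\|S\|_F^2 .$$

By uniform integrability, $U_T$ leaves a fixed neighbourhood of the identity with probability $o(T^{-1/2})$. On that neighbourhood, apply Theorem 4 conditionally on $U_T$. Uniform integrability then gives
$$\limsup_T\sqrt T\,\mathbb P\big(s^*(\hat C_T)\ne s^*(C)\big)\le\mathbb E\Phi(\Omega)\le\ell_n\sqrt{2\mathbb E|\Omega|^2/\pi}.$$
The estimates are uniform on compact sets of invertible matrices, so they may be averaged over $\pi_\delta$. ∎
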